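\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\one}{\mathbf{1}}

\title{A lower bound for the number of basic feasible solutions generated by the simplex method under every scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether a suitable scaling of the variables can always make the simplex method with Dantzig's rule efficient. The largest distance rule is one such scaling. We show that the answer is negative, even if the scaling is chosen with full knowledge of the problem and of the starting point. We construct a nondegenerate linear programming problem with $n$ variables and polynomial encoding length, together with one initial solution, on which Dantzig's rule generates $2^{\Omega(n^{1/13})}$ basic feasible solutions under every scaling. On the same problem, the bound holds for the largest distance rule in every norm and for Bland's rule under every ordering of the variables.
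\end{abstract}

\section{Introduction}
\subsection{Background}
The number of iterations that the simplex method needs for a linear programming problem (LP) depends on how the entering variable is selected. Dantzig's rule \cite{dantzig} selects a variable with the most negative reduced cost, so its choices depend on the units in which the variables are measured. Pan's largest distance rule \cite{pan2008} divides each reduced cost by the norm of the corresponding column of the constraint matrix. It is therefore Dantzig's rule under one particular scaling. In the experiments of \cite{pan2010}, a variant of it outperformed the steepest edge rule.

Kitahara and Mizuno \cite{km} bounded the number of different basic feasible solutions (BFSs) generated by Dantzig's rule. Kitahara \cite{kitahara} extended their analysis to the largest distance rule and obtained the bound
\[
(n-m)\left\lceil \frac{m\gamma}{\beta\delta}\log\frac{m\gamma}{\delta}\right\rceil .
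\]
Here $m$ and $n$ are the numbers of constraints and variables, $\gamma$ and $\delta$ are the largest and smallest positive entries of BFSs, and $\beta$ is the ratio of the smallest column norm to the largest. Both $\gamma/\delta$ and $\beta$ change with the scaling.

The experiments and the bounds thus lead to the same question. \emph{Does every LP have a scaling under which Dantzig's rule takes polynomially many iterations?} The classical exponential examples do not answer it. For instance, the Klee--Minty cube \cite{klee} is solved in at most $m$ iterations after a suitable scaling (Proposition~\ref{prop:easy}). A positive answer would imply a polynomial bound on monotone diameters of polytopes, and would reduce the search for a polynomial pivoting rule to the computation of $n$ numbers in advance.

\subsection{Main contributions}
We answer the question negatively. For every positive integer $\ell$, we construct a nondegenerate LP with $O(\ell^{13})$ variables and an initial BFS from which Dantzig's rule generates at least $2^\ell$ BFSs under \emph{every} scaling and every way of breaking ties (Theorem~\ref{thm:main}). The LP and the initial BFS are fixed first, and the scaling may depend on both.

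It follows that no choice of norm and no preconditioning of the rows makes the largest distance rule polynomial, and that no ordering of the variables makes Bland's rule polynomial (Corollary~\ref{cor:rules}). The bound also survives a limited number of rescalings during the computation (Corollary~\ref{cor:rescale}). To our knowledge, no superpolynomial lower bound was known for the best scaling or for the best ordering.

The construction combines two devices. The first is a \emph{sorter}, which records the order in which the rule prefers its variables and then places them in a binary counter in the worst possible order. The rule can avoid this only by letting certain slack variables enter. The second device punishes every scaling that favors those slack variables, by using them as the variables of another counter.

\subsection{Notations and the structure of the paper}
We write $[k]=\{1,\dots,k\}$, and $\one$ denotes an all-ones vector. All variables of an LP are nonnegative.

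Section 2 fixes the terminology and reviews earlier lower bounds. Section 3 contains the construction and its analysis. Section 4 closes with open questions.

\section{Preliminaries and existing research}
\subsection{Linear programming and the simplex method}
Consider the LP
\[
\min\ c^\top x\quad\text{subject to}\quad Ax=b,\ x\ge0,
\]
where $A\in\mathbb R^{m\times n}$ has rank $m$. For a feasible basis, we call the negated reduced cost $g_j=-\bar c_j$ the \emph{gain} of $x_j$. From now on we write LPs as maximization problems. The gain of a nonbasic variable is then its coefficient in the objective row of the dictionary, and basic variables have gain $0$. A feasible basis is \emph{optimal} if no gain is positive.

A \emph{program} is an LP together with a nondegenerate feasible initial basis. Using the initial dictionary, we can write it as
\begin{equation}\label{eq:program}
\max\ c^\top z\quad\text{subject to}\quad Az+s=b,
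\end{equation}
with $b>0$. We call $z$ the \emph{structural} variables and $s$ the \emph{slack} variables. A \emph{path} is a sequence of pivots that starts at the initial basis and in which every entering variable has positive gain. The bases on paths are \emph{reachable}. A program is \emph{regular} if it has an optimal solution and all reachable bases are nondegenerate. A variable is \emph{terminal} if it is nonbasic in every reachable optimal basis.

We use two standard facts.
\begin{itemize}
\item[(F1)] Let $\rho>0$. Add a nonbasic variable $\nu$ to \eqref{eq:program}, replace $b$ by $(\rho+\nu)b$, and subtract $\theta\nu$ from the objective. The old gains do not change. The gain of $\nu$ is $f-\theta$, where $f$ is the value of the current basis in \eqref{eq:program}.
\item[(F2)] Adding $(\eta,\eta^2,\dots,\eta^m)^\top$ to the right-hand side, with $\eta>0$ small, makes all feasible bases nondegenerate. Bases that were feasible and nondegenerate remain so and keep their gains.
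\end{itemize}
Suppose that a program is regular and its initial basis is not optimal. A \emph{threshold} is a number $\theta$ below the optimal value and above the values of all reachable nonoptimal bases. For such $\theta$, the variable $\nu$ in (F1) has positive gain at a reachable basis exactly when that basis is optimal.

\subsection{Pivoting rules}\label{sec:rules}
Let $w$ assign a positive \emph{weight} to each variable. A \emph{$w$-run} is a maximal path in which every entering variable maximizes the \emph{score} $w_jg_j$. Ties may be broken arbitrarily. This notion covers the following rules.

\medskip\noindent
{\bf Dantzig's rule after scaling.} Multiplying the $j$th column $a_j$ and the objective coefficient $c_j$ by $w_j$ multiplies $g_j$ by $w_j$. So the $w$-runs are the runs of Dantzig's rule on the scaled problem.

\medskip\noindent
{\bf Largest distance rule.} This is the case $w_j=1/\|a_j\|$. Another norm, or replacing $(A,b)$ by $(UA,Ub)$ with $U$ nonsingular, changes only the weights.

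\medskip\noindent
{\bf Bland's rule \cite{bland}.} The first variable with positive gain in a fixed ordering enters. This is a $w$-run if the weights decrease fast enough along the ordering.

\medskip
Two operations on programs behave well under these rules. The \emph{product} of programs on disjoint variables has all their constraints and the sum of their objectives. In a $w$-run of the product, the pivots of each factor form a $w$-run of that factor.

We may also replace a structural variable by a \emph{group} of variables with identical columns and objective coefficients. All members have the same gain, which is $0$ if one of them is basic. Hence the group behaves like one variable whose weight is the largest weight of a member.

\subsection{Parameters}\label{sec:parameters}
We fix a positive integer $\ell$ and call a run \emph{long} if it has at least $2^\ell-1$ pivots.

Several constants below are taken sufficiently large or small. Each has to dominate quantities given by subdeterminants of data defined earlier, so it can be chosen rational with encoding length polynomial in the size of those data. The number of successive rounds of such choices does not depend on $\ell$. All our programs therefore have encoding length polynomial in $\ell$.

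\subsection{Previous research}
Klee and Minty \cite{klee} gave an exponential example for Dantzig's rule, and Goldfarb and Sit \cite{gs} gave one for the steepest edge rule. Both are deformed products in the sense of Amenta and Ziegler \cite{az}. Disser and Mosis \cite{dm} defeated Dantzig's rule, Bland's rule and the largest increase rule with a single Markov decision process. Disser, Loho, Maat and Mosis \cite{dlmm} treated classes of rules that combine such rankings. In these works the scaling and the ordering are part of the instance.

Two results are closer to ours. Friedmann, Hansen and Zwick \cite{fhz} proved a $2^{\tilde\Omega(\sqrt n)}$ bound on the expected number of pivots of Bland's rule with a \emph{random} ordering. Black \cite{black} constructed a polytope on which every shadow path from a given vertex is exponentially long. He also constructed a cube that defeats the steepest edge rule for all norms in which the coordinate vectors have length one.

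Cubes and the LPs of Markov decision processes, including those of \cite{fhz}, cannot settle our question, because of the following simple observation.

\begin{proposition}\label{prop:easy}
Suppose that the variables of a regular program are partitioned into blocks so that every feasible basis contains exactly one variable of each block. Then there is $w$ such that every $w$-run has at most $m$ pivots.
\end{proposition}
\begin{proof}
Fix an optimal basis $B^*$ with solution $x^*$. Give weight $1$ to $B^*$ and a sufficiently small weight to all other variables. At a reachable nonoptimal basis, $\sum_jg_jx_j^*$ equals the optimality gap and is positive. So a variable of $B^*$ enters. It replaces the basic variable of its own block, which is not in $B^*$.
\end{proof}

Nor can a bound like ours come from the absence of short paths, since a monotone path of length $n^{O(\log n)}$ to an optimum always exists \cite{kalai}.

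We borrow two ideas. From \cite{fhz} we take a counter in which setting a bit clears the lower bits, analyzed through monotone subsequences and protected by duplicated columns. The sorter was suggested by Todd's counterexample to the monotone Hirsch conjecture \cite{todd}, in which every monotone path from a certain vertex revisits a facet.

\section{Analysis of the simplex method under every scaling}
\subsection{Technical results}
We first give two ways of combining programs. The first lets a \emph{guest} $G$ run while a \emph{host} $H$ is being solved, and afterwards returns the structural variables of the guest to zero.

\begin{lemma}\label{lem:guest}
Let $G$ be a program whose feasible region is bounded and whose feasible bases are all nondegenerate. Let $H$ be a regular program on other variables whose initial basis is not optimal. There is a regular program $[G\mid H]$, with two additional variables, such that:
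\begin{itemize}
\item[(a)] every $w$-run starts with an initial part of a $w$-run of $G\times H$ in which $H$ reaches an optimal basis;
\item[(b)] the structural variables of $G$ and the terminal variables of $H$ are terminal.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\xi$ be the structural variables of $G$, and let $f_G,f_H$ be the objectives. Let $H$ have constraints $Az+s=b$, optimal value $f_H^*$ and threshold $\theta$. With a new structural variable $\nu$, a new slack variable $\bar\nu$ and a large constant $C$, we maximize $F=f_G+f_H-\theta\nu$ subject to the constraints of $G$ and
\[
Az+s=(1+\nu)b,\qquad F+\one^\top\xi+\bar\nu=C .
\]
While $\nu$ is nonbasic, $\bar\nu$ is positive and the other variables behave as in $G\times H$. By (F1), $\nu$ enters on every maximal path, and the basis of $H$ is optimal when it does. This proves (a).

In that pivot the basic variables of $H$ grow and those of $G$ stay constant, so $\bar\nu$ leaves. From then on $F=C-\one^\top\xi-\bar\nu$, and only variables of $G$ can enter. Moreover
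\[
\nu=\frac{C-\one^\top\xi-f_G-f_H^*}{f_H^*-\theta}
\]
stays positive, and so do the basic variables of $H$. The remaining pivots therefore minimize $\one^\top\xi$ over the feasible region of $G$. They end at $\xi=0$, where $\xi$ is nonbasic by nondegeneracy. This proves (b) and regularity.
\end{proof}

The second lemma runs programs one after another. It allows them to share variables.

\begin{lemma}\label{lem:chain}
Let $P_1,\dots,P_J$ be regular programs whose initial bases are not optimal. Suppose that every variable occurring in both $P_h$ and $P_l$, $h<l$, is terminal in $P_h$ and structural in $P_l$. Then there is a regular program, with $2(J-1)$ additional variables, in which every maximal path consists of maximal paths of $P_1,\dots,P_J$ in this order, separated by single pivots. At each pivot of the $h$th part, the positive gains are exactly those of $P_h$.
\end{lemma}
\begin{proof}
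Write $P_h$ as $\max\{c_h^\top z_h: A_hz_h+s_h=b_h\}$, with optimal value $f_h^*$ and threshold $\theta_h$. Introduce variables $\nu_h,\bar\nu_h$ for $h<J$, put $\nu_J=0$, and let $F_h=c_h^\top z_h-\theta_h\nu_h$. We maximize $F_1$ subject to
\[
A_hz_h+s_h=(\Gamma^h+\nu_h)b_h\quad(h\le J),\qquad
F_h+\bar\nu_h=\Gamma^{3J-h}+F_{h+1}\quad(h<J).
\]
To choose $\Gamma$, let $n$ be the number of variables. Let $\Delta\ge2$ be such that the nonzero entries of the reachable dictionaries of all $P_h$, and the numbers $\theta_h$ and $f_h^*-\theta_h$, have absolute values in $[1/\Delta,\Delta]$. In this proof $O(\cdot)$ hides a fixed power of $n\Delta$, and $\Gamma$ is a sufficiently high fixed power of $n\Delta$.

A \emph{stage-$h$ basis} consists of
\begin{itemize}
\item a reachable optimal basis of $P_l$ and the variable $\nu_l$, for each $l<h$;
\item a reachable basis of $P_h$;
\item the slack variables $s_l$ for $l>h$, and the variables $\bar\nu_l$ for $h\le l<J$.
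\end{itemize}
By hypothesis, the variables of a reachable optimal basis of $P_l$ occur in no later program, and the slack variables of $P_l$ occur in no earlier one. Hence the listed sets are disjoint, and the equations can be solved for them in the following order.

First, the basic variables of $P_h$ take $\Gamma^h$ times their values in $P_h$. Next, for $l=h+1,\dots,J$, we obtain $s_l=\Gamma^lb_l+O(\Gamma^{l-1})>0$. Thus $F_l=O(\Gamma^J)$ for $l\ge h$, and the corresponding $\bar\nu_l$ are positive.

Finally take $l=h-1,\dots,1$. We have $F_l=\Gamma^{3J-l}+F_{l+1}$. On the other hand, the optimal dictionary of $P_l$ expresses $F_l$ as $\Gamma^lf_l^*+(f_l^*-\theta_l)\nu_l$ plus a linear form in the nonbasic variables of $P_l$. Each of those is zero or is basic in a later program, so by induction it is $O(\Gamma^{3J-l-1})$. Consequently $\nu_l$ is within a factor $2$ of $\Gamma^{3J-l}/(f_l^*-\theta_l)$. Each basic variable of $P_l$ is within a factor $2$ of $\nu_l$ times its value in $P_l$.

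Every stage-$h$ basis is therefore feasible and nondegenerate. The initial basis is the stage-$1$ basis containing $s_1$. Since
\[
F_1=\sum_{l<h}(\Gamma^{3J-l}-\bar\nu_l)+F_h ,
\]
fact (F1) shows that the variables of $P_h$ have their gains in $P_h$ at a stage-$h$ basis. For $h<J$, the gain of $\nu_h$ is positive exactly when the basis of $P_h$ is optimal. No other gain is positive. A pivot of $P_h$ leads to another stage-$h$ basis, and exchanging $\bar\nu_h$ for $\nu_h$ leads to the stage-$(h+1)$ basis containing $s_{h+1}$. All these bases are feasible and nondegenerate, so these exchanges are the ones made by the ratio test.
\end{proof}

\subsection{A bound for ordered weights}
For $k\ge\ell$, put $E_i=\sum_{j<i}(2u_j+v_j/k)$ and consider
\begin{equation}\label{eq:counter}
\begin{array}{lll}
\max&\sum_{i=1}^k(11u_i+10\bar u_i+10\bar v_i),\\[2pt]
\text{subject to}&v_i+\bar v_i-E_i\le10^{2i-1}&(i\in[k]),\\[2pt]
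&u_i+\bar u_i-v_i+E_i\le10^{2i}&(i\in[k]).
\end{array}
\end{equation}
We call $\bar u_i,\bar v_i$ the \emph{bar variables}. Multiply the column and objective coefficient of each bar variable by $40k$, those of $v_i$ by $4$, and those of $u_i$ by $3-i/k$. The result, with the slack basis, is the \emph{$k$-counter}.

\begin{lemma}\label{lem:counter}
The $k$-counter has a bounded feasible region and only nondegenerate feasible bases. Suppose that
\begin{itemize}
\item[(i)] every bar variable weighs at least as much as every $v_i$, and every $v_i$ at least as much as every $u_j$;
\item[(ii)] $w(u_{i_1})\ge\dots\ge w(u_{i_\ell})$ for some $i_1<\dots<i_\ell$.
\end{itemize}
Then every $w$-run is long. At each of its bases, all structural variables have gain at least $-400k$. At each of its nonoptimal bases, some structural variable has gain at least $2$.
\end{lemma}
\begin{proof}
Order the rows of \eqref{eq:counter} by their right-hand sides $10^h$. Each row owns three variables: its slack and either $v_i,\bar v_i$ or $u_i,\bar u_i$. Their sum is $10^h$ plus a combination of variables owned by earlier rows, with coefficients in $[-2,2]$. Since $4\sum_{h'<h}10^{h'}<10^h$, induction shows that this sum lies in $(0,2\cdot10^h)$ at every feasible point. So the region is bounded, and every feasible basis is nondegenerate and contains exactly one variable of each row. An entering variable replaces the basic variable of its own row.

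Write the simplex multipliers of the two rows of level $i$ as $10+q_i$ and $10+p_i$, in the order of \eqref{eq:counter}. Put $R_i=\sum_{l>i}(p_l-q_l)$. Before the columns are multiplied, the gains are
\[
g(\bar u_i)=-p_i,\quad g(u_i)=1-2R_i-p_i,\quad
g(\bar v_i)=-q_i,\quad g(v_i)=p_i-R_i/k-q_i ,
\]
and the two slacks have gains $-10-q_i$ and $-10-p_i$. Below, gains refer to the $k$-counter itself, so they include the factors $40k$, $4$ and $3-i/k$.

\emph{The start.} While only slacks and bar variables are basic, $p_i,q_i\in\{-10,0\}$ and $|R_i|\le10k$. The gains of all $u_i$ and $v_i$ are then at most $93k$ in absolute value, and no slack has positive gain. A bar variable has gain $400k$ if the slack of its row is basic. By (i), bar variables enter until no slack is basic.

\emph{Bases without slacks.} Give level $i$ the state $(a,a')\in\{0,1\}^2$, where $a=1$ if $u_i$ is basic and $a'=1$ if $v_i$ is basic. Since basic variables have gain zero,
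\[
R_k=0,\qquad R_{i-1}=
\begin{cases}
R_i&\text{in state }(0,0),\\
1-R_i&\text{in state }(1,0),\\
(1+1/k)R_i&\text{in states }(0,1),(1,1).
\end{cases}
\]
Hence $\max(|R_i|,|1-R_i|)\le(1+1/k)^k<3$, which gives $|p_i|<6$ and $|q_i|<9$. So no slack enters again. The gains of all $u_i,v_i$ are below $36$ in absolute value, and those of the bar variables are below $360k$ in absolute value.

\emph{One round.} Suppose every level is in state $(0,0)$ or $(1,1)$. Then all $R_i$ vanish. The only positive gains are those of the $u_i$ at levels in state $(0,0)$, and they equal $3-i/k\ge2$. Let $u_i$ enter. Now $R_{i-1}=1$, and the gains above level $i$ are unchanged.

If some level below $i$ is not in state $(0,0)$, let $j$ be the highest one. Then $R_j=1$. If $u_j$ is basic, $\bar u_j$ has gain $40k$. Otherwise $\bar v_j$ has gain $40$. By (i), a bar variable enters. It lies below level $i$, because no other bar variable has positive gain. This continues until all levels below $i$ are in state $(0,0)$. At that point $v_i$ has gain $4$, and the only other positive gains belong to variables $u_j$ and are less than $3$. So $v_i$ enters. The round has set level $i$ to $(1,1)$ and cleared all lower levels.

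\emph{Counting rounds.} Let $Q$ be the sum of $2^{h-1}$ over those $h\in[\ell]$ for which level $i_h$ is in state $(1,1)$. By (ii), a round can start with $u_{i_h}$ only if levels $i_1,\dots,i_{h-1}$ are all set. Such a round increases $Q$ by one, and no other round increases $Q$. The run ends with all levels set, so $Q$ goes from $0$ to $2^\ell-1$. The assertions about gains were verified along the way.
\end{proof}

A short list of counters contains a suitable one for any weights. Let
\[
k=\ell^2,\qquad I=[2k+1]\times[k+1]\times[k],\qquad
\Pi=[2k+1]\times[k+1]\times\{+,-\}.
\]
Let $Z=(Z_\iota)_{\iota\in I}$ be a family of disjoint nonempty sets of variables. A \emph{layer} is the union of the sets with a given first index, and a \emph{line} is the union of the sets with given first and second indices. For a \emph{pattern} $\pi=(\alpha_1,\alpha_2,\pm)\in\Pi$, let $C_\pi(Z)$ be the $k$-counter with its structural variables replaced by groups as follows:
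\begin{itemize}
\item the $2k$ bar variables are replaced by the layers other than $\alpha_1$;
\item the $k$ variables $v_i$ are replaced by the lines of layer $\alpha_1$ other than $\alpha_2$;
\item $u_i$ is replaced by $Z_{\alpha_1,\alpha_2,i}$ if the sign is $+$, and by $Z_{\alpha_1,\alpha_2,k+1-i}$ otherwise.
\end{itemize}
Finally, put $w(Z)=\min_{\iota\in I}\max_{j\in Z_\iota}w_j$.

\begin{lemma}\label{lem:family}
For every $w$ there is a pattern $\pi$ such that every $w$-run of $C_\pi(Z)$ is long and, at each of its nonoptimal bases, some variable has score at least $2w(Z)$.
\end{lemma}
\begin{proof}
Let $\alpha_1$ be a layer whose largest weight is smallest. Within it, let $\alpha_2$ be a line whose largest weight is smallest. Then condition (i) of Lemma~\ref{lem:counter} holds. By the Erd\H{o}s--Szekeres theorem \cite{es}, any $\ell^2$ real numbers contain a monotone subsequence of length $\ell$. So condition (ii) holds for one of the two signs. Every group has weight at least $w(Z)$, and Lemma~\ref{lem:counter} applies.
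\end{proof}
We say that such a pattern is \emph{right} for $Z$.

\subsection{A bound for runs in which no slack variable enters}
We now construct the sorter. Write the $\ell$-counter as $\max\{\lambda^\top\xi:D\xi\le d\}$. Its $K=4\ell$ structural variables $\xi_1,\dots,\xi_K$ are listed in this order: the bar variables, then the $v_i$, then $u_1,\dots,u_\ell$. Thus Lemma~\ref{lem:counter} applies whenever $w(\xi_1)\ge\dots\ge w(\xi_K)$. Note that $\lambda\ge0$.

Let $N=500\ell K$. The structural variables are $x_j$, $r_{ij}$ and $y_1,\dots,y_K$, where $i\in[K+1]$ and $j\in[N]$. We put $y_{K+1}=0$. The objective is
\[
t=\sum_{j=1}^Nx_j-\sum_{i=1}^Ky_i .
\]
Define affine functions of $t$ by
\[
\phi_i(t)=1+\tfrac34t+\varepsilon\sum_{l=i}^K(t-2\cdot6^l),\qquad
\psi_i(t)=\begin{cases}6^i-\varepsilon t&(i\le K),\\ 6^{K+1}+t/3&(i=K+1).\end{cases}
\]
The program $S_0$ maximizes $t$ subject to
\begin{align}
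x_j+r_{ij}+\sigma_{ij}&=\phi_i(t)+y_i &&(i\in[K+1],\ j\in[N]),\label{eq:A}\\
x_j+\tau_{ij}&=\psi_i(t)+y_i+M\sigma_{ij} &&(i\in[K+1],\ j\in[N]),\label{eq:B}\\
x_j+\omega_j&=T+\lambda^\top y &&(j\in[N]),\label{eq:C}\\
D\xi+\zeta&=\Gamma d,\label{eq:D}
\end{align}
where $\xi_i$ now abbreviates $\psi_i(t)+y_i$ for $i\in[K]$. The slack variables are $\sigma,\tau,\omega,\zeta$. The constants are chosen in the order $\varepsilon,\Gamma,T,M$, with $\varepsilon>0$ small and the others large.

The idea is as follows. The $i$th variable $x_j$ to enter is stopped by the $i$th constraint \eqref{eq:A}. It then becomes attached to $\xi_i$ by \eqref{eq:B}, which slowly returns it to zero. When \eqref{eq:C} becomes tight, the first $K$ variables are nonbasic again and form a counter, sorted by weight.

\begin{lemma}\label{lem:sort}
For every $w$, a $w$-run of $S_0$ makes at least $2^\ell-1$ pivots before it stops, unless a slack variable enters. More precisely, there is a set $\mathcal B$ of nondegenerate feasible bases, independent of $w$, in which the run stays until a slack variable enters or $2^\ell-1$ pivots have been made. At every basis in $\mathcal B$,
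\begin{equation}\label{eq:mass}
\sum_jg(x_j)+\sum_{i,j}g(r_{ij})+2\sum_ig(y_i)\ge1 .
\end{equation}
\end{lemma}
\begin{proof}
We follow the run under the assumption that no slack variable enters.

\emph{Step 1: the breakpoints.} Let $\Psi_i=\psi_1+\dots+\psi_i$ and $t_0=t_0'=0$. For $i\in[K+1]$, define $t_i$ and $t_i'$ by
\[
t_i=\Psi_{i-1}(t_i)+\phi_i(t_i),\qquad \phi_i(t_i')=\psi_i(t_i').
\]
For $i\in[K]$, let $t_i''=6^i/\varepsilon$ be the zero of $\psi_i$. As $\varepsilon\to0$,
\[
t_i\to\tfrac45(6^i-1),\qquad t_i'\to\tfrac43(6^i-1)\ \ (i\le K),\qquad t'_{K+1}\to\tfrac{12}5(6^{K+1}-1).
\]
So for small $\varepsilon$,
\[
t_0<t_1<t_1'<t_2<\dots<t_{K+1}<t_{K+1}'<t_1''<\dots<t_K'' ,
\]
and $t_i'<2\cdot6^i<t_{i+1}$ for $i\in[K]$. Since $\phi_i-\phi_{i+1}=\varepsilon(t-2\cdot6^i)$, the function $\phi_i$ is strictly smaller than every other $\phi_l$ on $[t_i,t_i']$. All $\phi_l$ are positive for $t\ge0$ and have slopes in $[3/4,4/5]$.

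\emph{Step 2: the pivots.} Let $j_1,j_2,\dots$ be the indices of the $x$-variables in the order in which they first enter. Write $X_i=x_{j_i}$, and write $r_i,\sigma_i,\tau_i$ for the variables with index $(i,j_i)$. An $x$-variable that has not yet entered is \emph{fresh}. We claim that the run passes through the objective values above, and then through a value $t^*>t_K''$, with the following exchanges.
\begin{center}
\begin{tabular}{c|c|c}
objective value&variable that has just left&variable that enters next\\\hline
$t_0$&none&$X_1$\\
$t_i$&$\sigma_i$&$X_{i+1}$\\
$t_i'$&$\tau_i$&$r_i$\\
$t_i''$&$X_i$&$y_i$\\
$t^*$&$\omega_{j_{K+2}}$&see Step 3
\end{tabular}
\end{center}
To find the gains of the structural variables, set the nonbasic slacks to zero. Once $\sigma_l$ and $\tau_l$ have left, \eqref{eq:A} and \eqref{eq:B} give
\begin{equation}\label{eq:attached}
X_l-y_l=\psi_l(t),\qquad r_l=\phi_l(t)-\psi_l(t).
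\end{equation}
The objective row is then determined by
\begin{align}
t-\Psi_{i-1}(t)-\phi_i(t)&=\sum_{\text{fresh}}x_j-r_i-\sum_{l>i}y_l&&\text{at }t_i,\label{eq:row1}\\
\phi_i(t)-\psi_i(t)&=r_i&&\text{at }t_i',\label{eq:row2}\\
\varepsilon t-6^i&=y_i-X_i&&\text{at }t_i''.\label{eq:row3}
\end{align}
At $t_0$, it is the definition of $t$. Each left-hand side has slope in $(0,1]$. Hence the entering variables are those in the table. At $t_i$ all fresh variables have the same positive gain, so a heaviest one enters. Therefore
\begin{equation}\label{eq:sorted}
w(X_1)\ge\dots\ge w(X_{K+2})\ge w(x_j)\quad\text{for every other }x_j .
\end{equation}

To verify the leaving variables, we follow the edges in the table as functions of $t$ and check that no other basic variable reaches zero. For $i\le K+1$, the variable $X_i$ behaves as follows.
\begin{itemize}
\item On $[t_{i-1},t'_{i-1}]$, it grows from $0$ with slope close to $1/4$.
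\item On $[t'_{i-1},t_i]$, it equals $t-\Psi_{i-1}(t)$, has slope at least $1$, and ends at $\phi_i(t_i)$.
\item On $[t_i,t_i']$, it equals $\phi_i(t)$.
\item Afterwards $X_i=\max(\psi_i,0)$, $y_i=\max(-\psi_i,0)$ and $r_i=\phi_i-\psi_i$.
\end{itemize}
The variable $X_{K+2}$ grows from $0$ with slope close to $1/4$ on $[t_{K+1},t'_{K+1}]$. Afterwards it equals $t-\Psi_{K+1}(t)$, whose slope is $2/3+K\varepsilon<3/4$.

By Step 1 and these slopes, $x_j<\phi_l(t)$ throughout, except that $X_i=\phi_i(t)$ on $[t_i,t_i']$. So $\sigma_i$ first vanishes at $t_i$, and every $\sigma_{lj}$ with $j\ne j_l$ stays positive. These values do not depend on $M$. For large $M$, the slacks $\tau_{lj}$ with $j\ne j_l$ are therefore positive too. For $t<t_i'$ we have $X_i\le\phi_i<\psi_i$, so $\tau_i$ first vanishes at $t_i'$. Also $\xi_i=\max(\psi_i,0)\in[0,6^i]$, so $\zeta>0$ for large $\Gamma$.

Finally, for large $T$, all $\omega_j$ are positive up to $t_K''$. After that point, $X_{K+2}$, $X_{K+1}$ and $\lambda^\top y$ have slopes $2/3+K\varepsilon$, $1/3$ and $\varepsilon\one^\top\lambda$, respectively. So for small $\varepsilon$ and large $T$, the slack $\omega_{j_{K+2}}$ vanishes strictly first. This defines $t^*$, which tends to infinity with $T$. The claim follows.

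\emph{Step 3: the counter.} From $t^*$ on, \eqref{eq:attached} gives $\xi_i=X_i$ for $i\in[K]$, and \eqref{eq:C} gives $X_{K+2}=T+\lambda^\top y$. Substituting $y_i=X_i-\psi_i(t)$ yields
\begin{equation}\label{eq:row4}
\kappa t=\text{const}+\sum_{i=1}^K\lambda_iX_i+\sum_{\text{fresh}}x_j,\qquad
\kappa=\tfrac23+K\varepsilon-\varepsilon\one^\top\lambda\in(0,1).
\end{equation}
At $t^*$ the variables $X_1,\dots,X_K$ are nonbasic. Together with \eqref{eq:D} they form the $\ell$-counter, with its right-hand side multiplied by $\Gamma$ and its gains divided by $\kappa$. Fresh variables have gain $1/\kappa$, and the nonbasic $r_{ij}$ have gain $0$.

The basic variables outside the counter stay positive while it runs. Indeed, $X_1,\dots,X_K$ are bounded independently of $T$, whereas $t\ge t^*$ is large. The formulas $X_{K+1}=\psi_{K+1}$ and $X_{K+2}=t-\Psi_{K+1}$ still hold. So the basic $y_i$, $r_i$, $\sigma_{lj}$ and $\omega_j$ are positive, and for large $M$ so are the basic $\tau_{lj}$.

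By \eqref{eq:sorted}, Lemma~\ref{lem:counter} applies. Until the counter is solved, one of its variables has gain at least $2/\kappa$ and thus a higher score than every fresh variable. Hence the run follows a complete $w$-run of the counter, which is long.

\emph{Step 4: inequality \eqref{eq:mass}.} Let $\mathcal B$ consist of the bases in Steps 2 and 3, over all $w$ and all ways of breaking ties. At $t_0$ and in \eqref{eq:row1}, the left-hand side of \eqref{eq:mass} is at least $N-(K+1)-1-2K\ge1$. In \eqref{eq:row2} it is at least $1$, and in \eqref{eq:row3} it equals $1/\varepsilon$. In Step 3 it is at least $(N-K-2-400\ell K)/\kappa\ge1$ by Lemma~\ref{lem:counter}.
\end{proof}

Inequality \eqref{eq:mass} allows us to move the optimum so that all slack variables of $S_0$ become terminal, without disturbing the bases in $\mathcal B$.

\begin{lemma}\label{lem:sorter}
There is a regular program $S$ with $O(\ell^3)$ variables and a nonempty set $\Sigma$ of terminal variables such that, for every $w$, every $w$-run is long or lets a variable of $\Sigma$ enter. All gains in $S$ are at most $1$, and its initial basis is not optimal.
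\end{lemma}
\begin{proof}
Write $S_0$ in the form \eqref{eq:program}, and let $\Sigma$ be the set of its slack variables $s$. Let $z^\circ$ have entry $1$ at each $x_j$ and $r_{ij}$, and entry $2$ at each $y_i$. With a new variable $\mu$ and a new vector of variables $e$, consider
\[
\begin{array}{ll}
\max&c^\top(z-\mu z^\circ)+\mu/2-C\,\one^\top e,\\[2pt]
\text{subject to}&A(z-\mu z^\circ)+e+s=b,\\[2pt]
&\one^\top z+\mu+C'\,\one^\top s\le\Lambda .
\end{array}
\]
Here $C$ exceeds the gains of all slack variables at the bases in $\mathcal B$, and $C'>2C(1+\one^\top z^\circ)$. The constant $\Lambda$ is so large that the last constraint is strict at these bases. Add its slack to the initial basis and to each basis in $\mathcal B$.

At these bases the old variables keep their gains. The gain of $e_i$ is $g(s_i)-C<0$. The gain of $\mu$ is $1/2-\sum_jz_j^\circ g(z_j)$, which is negative by \eqref{eq:mass}. The feasible region is bounded, and we perturb the right-hand side as in (F2). Lemma~\ref{lem:sort} then shows that every $w$-run is long or lets a variable of $\Sigma$ enter.

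Suppose that $s_i>0$ at a feasible point. Decrease $s_i$ and increase $e_i$ by a small $\eta>0$, and add $\eta'(z^\circ,1)$ to $(z,\mu)$, where $\eta'=C'\eta/(1+\one^\top z^\circ)$. The point stays feasible, and the objective grows by $\eta'/2-C\eta>0$. So $s=0$ in every optimal solution. By nondegeneracy, the variables of $\Sigma$ are terminal.

The number of variables is $O(KN)=O(\ell^3)$. Multiplying the objective by a small positive constant makes all gains at most $1$ and does not change the runs.
\end{proof}

\subsection{A bound independent of the weights}
We can now remove all conditions on the weights.

\begin{theorem}\label{thm:main}
For every positive integer $\ell$, there are an LP with $n=O(\ell^{13})$ variables and an initial BFS $x^0$ with the following properties. The feasible region is bounded, every BFS is nondegenerate, and the encoding length is polynomial in $\ell$. For every positive weight vector $w$, every $w$-run from $x^0$ generates at least
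\[
2^\ell=2^{\Omega(n^{1/13})}
\]
different BFSs.
\end{theorem}
\begin{proof}
\emph{Construction.} For each pattern $\pi\in\Pi$, take the following objects, all on new variables.
\begin{itemize}
\item A family $W_\pi$ of $|I|$ singleton sets, indexed by $I$. Let $\mathrm{Box}(W_\pi)$ be the program that maximizes the sum of these variables subject to each being at most $1$.
\item Copies $S_{\pi\iota}$ $(\iota\in I)$ of the program in Lemma~\ref{lem:sorter}. Their sets $\Sigma_{\pi\iota}$ form a family $\Sigma_\pi$ indexed by $I$.
\end{itemize}
Using Lemma~\ref{lem:guest}, define
\[
P_\pi=\Bigl[\prod_{\pi'\in\Pi}C_\pi(W_{\pi'})\Bigm|\prod_{\iota\in I}S_{\pi\iota}\Bigr],\qquad
P'_\pi=\Bigl[\prod_{\pi'\in\Pi}C_\pi(\Sigma_{\pi'})\Bigm|\mathrm{Box}(W_\pi)\Bigr],
\]
where every counter and every box has its own slack variables. List all $P_\pi$ first and then all $P'_\pi$.

Two kinds of variables are shared. A variable of $W_\pi$ is structural and terminal in every program of the first half. It then occurs once more, as a structural variable of $P_\pi'$. A variable of $\Sigma_\pi$ first occurs in $P_\pi$, where it is terminal. It is then structural and terminal in every program of the second half. Hence Lemma~\ref{lem:chain} combines the list into one regular program.

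Add a constraint that bounds the sum of all variables and is strict at every BFS, and apply (F2). This makes the region bounded and all BFSs nondegenerate without changing any path. Since $|\Pi|=O(\ell^4)$ and $|I|=O(\ell^6)$, the number of variables is
\[
O\bigl(|\Pi|\,|I|\,\ell^3+|\Pi|^2\ell^2\bigr)=O(\ell^{13}).
\]
The encoding length is polynomial by Section~\ref{sec:parameters}.

\emph{Analysis.} Fix $w$ and a $w$-run. It contains a $w$-run of every $P_\pi$ and of every $P'_\pi$, and each of these contains a complete $w$-run of its host. We use the following observation.
\begin{itemize}
\item[$(*)$] Suppose that a guest has the factor $C_\pi(Z)$, where $\pi$ is right for $Z$. If a variable of weight at most $w(Z)$ enters during the run of the host, then the whole run is long.
\end{itemize}
Indeed, all gains in the hosts are at most $1$, so the entering variable has score at most $w(Z)$. By Lemma~\ref{lem:family}, it can be selected only after $C_\pi(Z)$ has completed its run, and that run is long.

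Let $\bar w=\max_{\pi'}w(W_{\pi'})$, and let $\pi$ be right for a family $W_{\pi'}$ attaining this maximum. Consider the run of $P_\pi$. If a variable of weight at most $\bar w$ enters in its host, we are done by $(*)$. We are also done if the run of some $S_{\pi\iota}$ is long. Otherwise, by Lemma~\ref{lem:sorter}, each set $\Sigma_{\pi\iota}$ contains a variable that enters, and this variable has weight greater than $\bar w$. Thus
\[
w(\Sigma_\pi)>\bar w .
\]
Now let $\hat\pi$ be right for $\Sigma_\pi$, and consider the run of $P'_{\hat\pi}$. Its guest has the factor $C_{\hat\pi}(\Sigma_\pi)$. Every variable of $W_{\hat\pi}$ enters in its host, and the lightest of them has weight $w(W_{\hat\pi})\le\bar w<w(\Sigma_\pi)$. By $(*)$, the run is long.

In all cases there are at least $2^\ell-1$ nondegenerate pivots, and hence at least $2^\ell$ different BFSs.
\end{proof}

The descriptions in Section~\ref{sec:rules} give the following consequence.

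\begin{corollary}\label{cor:rules}
On the LP of Theorem~\ref{thm:main}, each of the following rules takes $2^{\Omega(n^{1/13})}$ iterations from $x^0$:
\begin{itemize}
\item[(i)] Dantzig's rule, under every scaling of the variables;
\item[(ii)] the largest distance rule, in every norm and after every nonsingular transformation of the rows;
\item[(iii)] Bland's rule, under every ordering of the variables.
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor:rescale}
For all $\ell\ge1$ and $R\ge0$, there is a regular program with $O((R+1)\ell^{13})$ variables on which Dantzig's rule takes at least $2^\ell-1$ iterations, even if the scaling is chosen freely and may be changed adaptively $R$ times.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:chain} to $R+1$ disjoint copies of the program in Theorem~\ref{thm:main}. One of the copies is solved without a change of weights.
\end{proof}
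In particular, for each fixed $\epsilon>0$, allowing $n^{1-\epsilon}$ rescalings does not make the rule polynomial.

\section{Conclusion}
We have shown that there are LPs on which Dantzig's rule takes superpolynomially many iterations under every scaling, from one fixed initial BFS. The normalization in the largest distance rule can therefore not be replaced by any other fixed weights, however they are computed, so as to obtain a polynomial rule.

Two questions remain. We did not try to optimize the exponent $1/13$, and we do not know how close to $2^{\Omega(n)}$ the best scaling can be forced to come. Also, the weights of the steepest edge rule change at every basis, so our theorem does not cover that rule. It would be interesting to know whether it too can be defeated under all scalings at once.

\medskip\noindent
Data availability: This work is purely theoretical and involves no data.

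\end{document}
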